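\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vst}{V_{\rm st}}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{The Staircase Mechanism under Squared Error:\\ An Asymptotically Sharp Optimality Threshold at $\e=\sqrt{2d}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean squared error of $\e$-differentially private, data-independent additive noise for a query in $\R^d$ with bounded $\ell^1$ sensitivity. Geng and Viswanath conjectured, from simulations with $d=2$, that their staircase noise minimizes this error. We show that the answer depends on $\e$, with a threshold at $(1+o(1))\sqrt{2d}$. For each $\delta\in(0,1)$ and all large $d$, the best staircase is exactly optimal whenever $\e^2\le(2-\delta)d$. For every $d\ge2$, it is optimal when $\e\le c\sqrt d$ and suboptimal when $\e>\sqrt{2d}+C$, where $c$ and $C$ are absolute constants. In the plane, the conjecture holds for $\e\le5/3$ and fails for $\e\ge15$. No such noise improves on the staircase by a factor larger than $\pi/e$, and this constant is best possible.
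\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS06} limits what a published statistic can reveal about any one record. It is usually enforced by adding noise, and one would like to add as little as possible. For a two-dimensional query with $\ell^1$ sensitivity, Geng and Viswanath \cite{GV13} proved that a staircase-shaped density minimizes the expected $\ell^1$ norm of the noise. They conjectured two extensions. The first, to higher dimensions, is now a theorem \cite{KSW25}. The second is to costs that are not functions of the $\ell^1$ norm. Their example, supported by simulations in the plane, is the squared error $\|x\|_2^2$.

In this work we determine how far that example extends. The level sets of the staircase are $\ell^1$ balls, which suit the privacy constraint, whereas the cost favors round level sets. One might expect some rounding to help at every $\e$. It does not. As $d\to\infty$, the staircase is exactly optimal among data-independent additive noises up to $\e=(1-o(1))\sqrt{2d}$, and cutting off corners improves it once $\e>\sqrt{2d}+O(1)$. With sensitivity $\Delta$, Laplace noise has root mean squared error $\sqrt{2d}\,\Delta/\e$. The threshold is therefore the point at which this error falls to the sensitivity. Beyond it, the largest possible gain over all $d$ and $\e$ is a factor $\pi/e\approx1.156$.

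\subsection{Related Work}

The one-dimensional staircase is due to Geng and Viswanath \cite{GV12} and to Soria-Comas and Domingo-Ferrer \cite{SD13}. The multidimensional version appears in \cite{GV13,GKOV15}. Kulesza, Suresh and Wang \cite{KSW25} prove that staircase noise is optimal in every dimension when sensitivity and error are measured by the same norm, refining the $K$-norm mechanism of Hardt and Talwar \cite{HT10}. Melbourne, Diaz and Asoodeh \cite{MDA26} treat monotone functions of the sensitivity norm by rearrangement, an idea we use for Theorem~\ref{thm:ratio}. These results do not apply to $\|x\|_2^2$ under $\ell^1$ sensitivity.

For that pair, the closest result is due to Koufogiannis, Han and Pappas \cite{KHP15}. They show that Laplace noise is optimal under Lipschitz privacy, a stronger constraint which excludes the staircase. Their result can be read as a case of Harris's correlation inequality \cite{Harris} for independent exponential variables. Our lower bound rests on a correlation inequality for such variables conditioned to have their sum in a lattice.

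\subsection{Organization}

Section~\ref{sec:form} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:low} constructs better noise for large $\e$ and bounds the gain. Section~\ref{sec:proof} proves the exact lower bound.

\section{Problem Formulation}\label{sec:form}

Let $d\ge2$. A query $q$ with values in $\R^d$ and $\ell^1$ sensitivity $\Delta$ is released as $q(D)+X$, where the law $\p$ of $X$ does not depend on the database $D$. As in \cite{GV13}, call $\p$ \emph{private} if
\[
\p(S)\le e^{\e}\,\p(S+t)\qquad\text{for all measurable $S$ and all $\|t\|_1\le\Delta$}.
\]
Put $V(\p)=\int\|x\|_2^2\,d\p$, and let $V^*$ be the infimum of $V$ over private laws.

Write $b=e^{-\e}$, and let $K$ be the unit $\ell^1$ ball. Averaging the constraint over $t\in\Delta K$ shows that a private law has a density. We use a version satisfying $f(x)\le e^\e f(y)$ for all $\|x-y\|_1\le\Delta$, obtained as an upper limit of Gaussian smoothings.

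If $S_k+\Delta K\subseteq S_{k+1}$ for all $k\ge0$, then any density of the form
\begin{equation}\label{eq:chain}
f\ \propto\ \sum_{k\ge0}b^k\one_{S_k}
\end{equation}
is private. The \emph{staircase} $\p_\gamma$, for $\gamma\in(0,1]$, is the case $S_k=(k+\gamma)\Delta K$. Set $\Vst=\min_\gamma V(\p_\gamma)$.

Suppose $h$ is nonincreasing and $h(r+\Delta)=b\,h(r)$. Then a density $h(\|x\|_1)$ is a mixture of staircases, as one sees by integrating against $-dh$ over one period. The Laplace density has this form, so
\begin{equation}\label{eq:lap}
\Vst\le 2d\Delta^2/\e^2 .
\end{equation}
Both $V^*$ and $\Vst$ scale as $\Delta^2$, so we may choose $\Delta$ freely. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for $d\ge2$.
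\begin{enumerate}
\item[(i)] If $\e\le c\sqrt d$, or if $d=2$ and $\e\le5/3$, then $V^*=\Vst$.
\item[(ii)] For each $\delta\in(0,1)$ there is $d_0(\delta)$ such that $V^*=\Vst$ whenever $d\ge d_0(\delta)$ and $\e^2\le(2-\delta)d$.
\item[(iii)] If $\e>\min\{\sqrt{2d}+C,\ 6\sqrt{d(d+1)}\}$, then $V^*<\Vst$.
\end{enumerate}
\end{theorem}

Part (iii) is proved in Section~\ref{sec:low}, and parts (i) and (ii) in Section~\ref{sec:proof}. The idea for (i) and (ii) is to condition on $\|X\|_1$ modulo $\Delta$, which reduces optimality to a correlation inequality. An orthogonal decomposition of the sorted noise vector splits that inequality into $d-1$ problems in two variables. Each problem needs a share of one common radial term, and we show that below the threshold the shares fit.

\begin{theorem}\label{thm:ratio}
For all $d\ge2$ and $\e>0$ we have $V^*\ge(e/\pi)\Vst$. Moreover, $\sup_{d,\e}\Vst/V^*=\pi/e$.
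\end{theorem}

We do not compute $c$, $C$ or $d_0$, locate the transition for a fixed $d$, or identify the optimal noise above it.

\section{The Low Privacy Regime}\label{sec:low}

In this section $\Delta=1$. Put $M_j(\gamma)=\sum_{k\in\Z}b^k(k+\gamma)_+^j$. The uniform law on $K$ has cost $\sigma_d=\frac{2d}{(d+1)(d+2)}$, so
\[
V(\p_\gamma)=\sigma_d\,M_{d+2}(\gamma)/M_d(\gamma).
\]
Throughout the paper, $U$ is uniform on the simplex $\{x\ge0:\|x\|_1=1\}$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(iii)]
Assume $V^*=\Vst=V(\p_\gamma)$. We bound $\e$ from above. Let $R$ take the value $r_k=k+\gamma$, $k\ge0$, with probability proportional to $b^kr_k^{d-1}$. Let $X=RU$ with $U$ independent of $R$. The function $M_{d+2}/M_d$ is periodic and differentiable, so its derivative vanishes at $\gamma$. This says $(d+2)M_{d+1}M_d=dM_{d+2}M_{d-1}$, and hence
\begin{equation}\label{eq:stat}
\Vst=\frac{2\,\E R^2}{d+1},\qquad \frac{\E R^3}{\E R^2}=\frac{d+2}{d}\,\E R .
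\end{equation}

For $p>0$ and small $a>0$, use \eqref{eq:chain} with
\[
S_k=(r_k-a)K\ \cup\ \{x\in r_kK:|x_1|\le r_k-p\}.
\]
These sets satisfy $S_k+K\subseteq S_{k+1}$. They arise by shaving a layer off two corners of every ball $r_kK$. By optimality, the removed mass has mean square at most $\Vst$. Letting $a\to0$ gives
\begin{equation}\label{eq:nec}
\E[X_1^2\mid X_1>R-p]\le\Vst .
\end{equation}
Under this conditioning, $r_k$ has weight proportional to $b^k\min(r_k,p)^{d-1}$.

Letting $p\to0$ gives $\gamma^2\le\Vst$. By \eqref{eq:stat},
\[
\E R^3\ge\E[R^2\one_{R>1}]\ge\E R^2-\gamma^2\ge\tfrac{d-1}{d+1}\,\E R^2,
\qquad\text{so}\qquad
\E R\ge\tfrac{d(d-1)}{(d+1)(d+2)}\ge\tfrac16 .
\]
Thus $\Vst\ge\frac{1}{18(d+1)}$, and \eqref{eq:lap} yields $\e\le6\sqrt{d(d+1)}\le8d$.

Next put $h=\gamma(e^{2\e/(d-1)}-1)$. Since $\e\le8d$ and $\gamma\le\sqrt{2d}/\e$, we have $h\le C/\sqrt d$. If $h>1/2$, then $d$ and $\e$ are bounded and we are done. Otherwise take $p=\gamma+h$ in \eqref{eq:nec}. The weight of $r_1$ is then $e^\e$ times that of $r_0$, and $X_1\ge1-h$ whenever $R\ge r_1$. Therefore
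\[
\frac{(1-h)^2}{1+e^{-\e}}\le\frac{2d}{\e^2},
\]
which forces $\e\le\sqrt{2d}+C$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ratio}]
Let $B$ be the centered Euclidean ball with the volume of $K$. The uniform law on $B$ has cost $\sigma_d/\lambda_d$, where, by Stirling's bounds,
\[
\lambda_d=\frac{\pi}{2(d+1)}\Big(\frac{d!}{\Gamma(1+d/2)}\Big)^{2/d}\le\frac\pi e\cdot\frac{2^{1/d}}{1+1/d}\le\frac\pi e,
\qquad \lambda_d\to\frac\pi e .
\]
For private $f$ we have $\{f>t\}+K\subseteq\{f>bt\}$. Replace each level set by the centered open $\ell^1$ ball of equal volume. By the Brunn--Minkowski inequality, the resulting density $f^K$ is private. It depends only on $\|x\|_1$, so $V(f^K)\ge\Vst$ by the last sentence of Lemma~\ref{lem:class} below. Euclidean balls minimize the second moment at given volume, so $V(f)\ge V(f^K)/\lambda_d$.

For sharpness, fix $d$ and let $b\to0$. With $\gamma$ of order $b^{1/(d+2)}$, the sets $S_k=\gamma B+kK$ give cost $(1+o(1))\sigma_d(\gamma^2/\lambda_d+b\gamma^{-d})$. On the other hand,
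\[
V(\p_\gamma)\ge\sigma_d\,\frac{\gamma^{d+2}+b}{\gamma^d+O(b)}.
\]
Since $\Vst\to0$, the minimizer has $b=o(\gamma^d)$. Hence $\Vst\ge(1-o(1))\sigma_d\min_\gamma(\gamma^2+b\gamma^{-d})$. Comparing the two minima gives $\liminf_{\e\to\infty}\Vst/V^*\ge\lambda_d^{d/(d+2)}$, which tends to $\pi/e$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}(i) and (ii)}\label{sec:proof}

\subsection{Outline of Proof}

\begin{itemize}
\item Step 1 symmetrizes the noise.
\item Step 2 reduces optimality to a correlation inequality.
\item Step 3 splits that inequality into problems in two variables.
\item Step 4 solves them up to constants, which proves (i).
\item Step 5 treats their Gaussian limit with explicit constants.
\item Step 6 divides up the radial term more carefully, which proves (ii).
\end{itemize}

From now on $\Delta=\e$. For $a\ge1$, let $G_a$ have the Gamma density $g_a(x)=x^{a-1}e^{-x}\one_{x>0}/\Gamma(a)$. A \emph{lattice Gamma$(a)$} variable has weights proportional to $g_a$ on some coset of $\e\Z$. Since $g_a$ is log-concave, the ratio $g_a(x+h)/g_a(x)$ is nonincreasing in $x$ for $h\ge0$. This has two consequences.
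\begin{itemize}
\item[(M)] On a fixed coset, the law with weights $g_a(x+h)$ decreases stochastically as $h$ increases.
\item[(L)] Every lattice Gamma$(a)$ variable can be coupled to lie within $\e$ of $G_a$.
\end{itemize}
For (L), write $G_a$ as a mixture of the lattice variables on the cosets shifted by $h\in[0,\e)$, or by $h\in(-\e,0]$. Then apply (M) and use the quantile coupling.

\subsection{Step 1}

Call $f$ \emph{monotone} if, on every line with direction $e_i$ or $e_i-e_j$, it is a nonincreasing function of $\|x\|_2$. Such an $f$ is invariant under signed permutations. On the positive orthant it is coordinatewise nonincreasing and Schur-concave.

\begin{lemma}\label{lem:sym}
$V^*$ is the infimum of $V$ over monotone private densities.
\end{lemma}

\begin{IEEEproof}
Private laws form a weakly closed set, and $V$ is lower semicontinuous with tight sublevel sets. So there is a minimizer $f$.

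We use polarization \cite{BS00}. Take a hyperplane that misses the origin and has normal $e_i$ or $e_i-e_j$. The reflection $x\mapsto x'$ in it is an $\ell^1$ isometry. Move the larger of $f(x),f(x')$ to the side of the origin and the smaller to the other side.

This preserves privacy. For two points on the same side, the constraint passes to maxima and to minima. Now let $x,y$ be on the same side with $\|x-y'\|_1\le\e$. The norm is even and convex in the normal component, so $\|x-y\|_1\le\e$ as well. Thus each of $x,x'$ is within $\e$ of each of $y,y'$, and the constraint survives any swap.

The operation strictly lowers $V$ unless it leaves $f$ unchanged almost everywhere. Hence $f(x)\ge f(x')$ for almost every $x$ on the side of the origin. Let $\varphi$ be an isotropic Gaussian density. For every $x$ on that side,
\[
f*\varphi(x)-f*\varphi(x')=\int\big(f(y)-f(y')\big)\big(\varphi(x-y)-\varphi(x-y')\big)\,dy\ge0,
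\]
where the integral is over that side. So the continuous private density $f*\varphi$ is monotone. Its cost tends to $V^*$ as the variance of $\varphi$ tends to zero.
\end{IEEEproof}

\subsection{Step 2}

Fix a monotone private $f$ and put $u(x)=e^{\|x\|_1}f(x)$. Privacy gives
\begin{equation}\label{eq:u}
u(x)\le u(y)\qquad\text{if } 0\le x\le y \text{ and } \|y\|_1=\|x\|_1+\e .
\end{equation}
For $s\in\R$, let $\E_s$ refer to $X=RU$, where $R$ is lattice Gamma$(d)$ on $s+\e\Z$ and is independent of $U$. By \eqref{eq:u}, $\E_s[u\mid R]$ is nondecreasing in $R$.

\begin{lemma}\label{lem:class}
If
\begin{equation}\label{eq:goal}
\Cov_s\big(\|X\|_2^2,\,u(X)\big)\ge0\qquad\text{for all } s,
\end{equation}
then $V(f)\ge\Vst$. In particular, $V(f)\ge\Vst$ if $f$ depends only on $\|x\|_1$.
\end{lemma}

\begin{IEEEproof}
We may assume $V(f)<\infty$, and then monotonicity makes all expectations here finite. For any sign-invariant $L\ge0$,
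\[
\int Lf=2^d\int_0^\e\Big(\sum_k g_d(s+k\e)\Big)\,\E_s[Lu]\,ds .
\]
Put $h(s)=e^{-s}\E_su$. It follows that $h(\|x\|_1)$ is a probability density, and by \eqref{eq:goal} its cost is at most $V(f)$. Clearly $h(s+\e)=b\,h(s)$. Also,
\[
h(s)=\sum_k\pi_k(s)\,e^{k\e}\,\E f\big((s+k\e)U\big),\qquad \pi_k(s)\propto g_d(s+k\e).
\]
The quantity being averaged is nondecreasing in $k$ by \eqref{eq:u}, and nonincreasing in $s$. The law $\pi(s)$ decreases stochastically in $s$ by (M). So $h$ is nonincreasing, and $h(\|x\|_1)$ is a mixture of staircases.

If $f$ depends only on $\|x\|_1$, then \eqref{eq:goal} is the covariance of two nondecreasing functions of $R$.
\end{IEEEproof}

It remains to prove \eqref{eq:goal}. We drop the subscript $s$. All estimates below are uniform in $s$.

\subsection{Step 3}

Sort the coordinates as $X_{(1)}\ge\dots\ge X_{(d)}$, and set $X_{(d+1)}=0$. For $1\le m<d$ define
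\[
H_m=\sum_{i\le m}\big(X_{(i)}-X_{(m+1)}\big),\qquad T_m=R-H_m,\qquad \rho=R/d .
\]
The Helmert vectors $(1,\dots,1,-m,0,\dots,0)$, together with $(1,\dots,1)$, form an orthogonal basis. Expanding the sorted vector in it gives
\begin{equation}\label{eq:helmert}
\|X\|_2^2=d\rho^2+\sum_{m=1}^{d-1}\frac{H_m^2}{m(m+1)} .
\end{equation}

Fix $m$ and write $H=H_m$, $T=T_m$ and $n=d-m$. The spacings $N_j=j(X_{(j)}-X_{(j+1)})$ are a linear image of the sorted vector. Given $R$, they are uniform on $\{N\ge0:\sum_jN_j=R\}$, as in R\'enyi's representation \cite{Renyi}. Also $H=N_1+\dots+N_m$. Thus $(H,T)$ has density proportional to $g_m(H)g_n(T)$ on the lines $H+T\in s+\e\Z$. In particular, $H$ given $T$ is lattice Gamma$(m)$, and $T$ given $H$ is lattice Gamma$(n)$.

Let $v_j$ be the uniform probability vector on the first $j$ coordinates. The sorted vector equals $Ha+Ta'$, where
\[
a=\sum_{j\le m}\frac{N_j}{H}v_j,\qquad a'=\sum_{j>m}\frac{N_j}{T}v_j .
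\]
The pair $(a,a')$ is independent of $(H,T)$, both vectors are sorted, and $a$ majorizes $a'$. Therefore $\E[u\mid T,R]$ is nondecreasing in $R$ by \eqref{eq:u}, and nondecreasing in $T$ by Schur-concavity.

Call a function $\ell(T,R)=O(1+R^2)$ \emph{good} if $\Cov(\ell,u)\ge0$ for every $u$ as in Step 2. Say that a function \emph{crosses upward} if it is at most zero up to some point and at least zero afterwards. A centered function that crosses upward has nonnegative covariance with every nondecreasing function. In particular, $\rho^2$ is good.

\begin{lemma}\label{lem:crit}
The function $\ell$ is good if
\begin{itemize}
\item[(a)] for each value of $T$, $\ell-\E[\ell\mid T]$ crosses upward as a function of $R$; and
\item[(b)] $\Cov(\ell,\one_{T\ge p})\ge0$ for all $p>0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We have $\Cov(\ell,u)=\E\Cov(\ell,u\mid T)+\Cov(\ell,\E[u\mid T])$. The first term is nonnegative by (a). By (M), the law of $R$ given $T$ increases stochastically with $T$. Hence $\E[u\mid T]$ is nondecreasing, and the second term is nonnegative by (b).
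\end{IEEEproof}

Condition (a) is automatic when $\ell$ is nondecreasing in $R$ for fixed $T$. For (b), let $\A=\{T<p\}$ if $p\le n$ and $\A=\{T\ge p\}$ if $p>n$. Define
\[
D[\ell]=\frac{\Cov(\ell,\one_{T\ge p})}{\Pr(\A)}=
\begin{cases}\E\ell-\E[\ell\mid\A],&p\le n,\\ \E[\ell\mid\A]-\E\ell,&p>n,\end{cases}
\qquad\quad \theta=\frac{\sqrt d+|p-n|}{d}.
\]

\subsection{Step 4}

In the next two lemmas assume $\e\le\min(\sqrt{2d},c_0d)$, where $c_0\le1/8$ is a small absolute constant. We use the tail bound $\Pr(|G_m-m|>x+\sqrt{2mx})\le2e^{-x}$ \cite[Sec.~2.4]{BLM}. It implies that if $G'$ has density at most $e^\Lambda g_m$, with $\Lambda\ge1$, then
\begin{equation}\label{eq:tilt}
\big(\E(G'-m)^2\big)^{1/2}\le\Lambda+C\sqrt{m\Lambda}.
\end{equation}

\begin{lemma}\label{lem:small}
For $m\le d/2$ and all $p>0$,
\[
D[\rho^2]\ge c\,\theta,\qquad |D[H^2]|\le C\theta\big(\e m^{3/2}+\e^2\min(\theta,1)\big).
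\]
Consequently $\frac{H^2}{m(m+1)}+A_m\rho^2$ is good with $A_m=C(\e m^{-1/2}+\e^2m^{-2})$.
\end{lemma}

\begin{IEEEproof}
\emph{First bound.} Suppose $|p-n|\ge8\sqrt d$. By (L), the root mean square of $R$ is within $1+\e$ of $d$. Given $\A$, it is at most $p+m+1+\e$ if $p\le n$, and at least $p+m-\e$ if $p>n$. The two values differ by at least $|p-n|/2$ in the required direction, and their sum is at least $d/2$. The bound follows.

Suppose $|p-n|<8\sqrt d$. Since $\E[R^2\mid T]$ is nondecreasing,
\[
D[R^2]\ge\Cov(R^2,\one_{T\ge n})=\Cov(R^2,F(R)),\qquad F(r)=\Pr(T\ge n\mid R=r).
\]
The ratio $T/R$ is Beta$(n,m)$ and independent of $R$. Its mean is $n/d\ge1/2$ and its variance is at most $1/(4d)$. So $F$ is nondecreasing, and for $d\ge400$ Chebyshev's inequality gives $F(d-5\sqrt d)\le1/16$ and $F(d+5\sqrt d)\ge15/16$. By (L) and the central limit theorem, each of the events $\pm(R-d)\ge5\sqrt d$ has probability at least $c$ for large $d$. Hence the covariance is at least $cd^{3/2}$.

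For each of the finitely many remaining pairs $(d,m)$, the covariance tends to $\Cov(G_d^2,F(G_d))>0$ as $\e\to0$. Taking $c_0$ small covers these pairs.

\emph{Second bound.} Applying (L) given $T$ yields $|D[H^2]|\le C(\e m+\e^2)$, which suffices if $\theta\ge1/8$. Let $\theta<1/8$, so that $d>64$.

The density of $H$ is proportional to $g_m(x)\cdot\e\sum_kg_n(s+k\e-x)$. Since $g_n$ is unimodal, the second factor differs from $1$ by at most
\begin{equation}\label{eq:riemann}
\e\max g_n\le\e/\sqrt{2\pi(n-1)}\le0.82 .
\end{equation}
Its logarithm therefore oscillates by at most $C\e/\sqrt d\le C\e\theta$.

Conditioning on $\A$ multiplies the density by $\Pr(\A\mid H=x)$. By (L), this factor lies between the corresponding tail probabilities of $G_n$ at $p-\e$ and $p+\e$. For $|z-p|\le\e+\sqrt d$ we have $z\ge d/4$ and
\[
|(\log g_n)'(z)|=|n-1-z|/z\le C\theta .
\]
Since $1/\theta\le\sqrt d$, both tails of $G_n$ at any $z\in[p-\e,p+\e]$ have mass at least $c\,g_n(z)/\theta$. Their logarithmic derivatives are thus at most $C\theta$ in size. So the logarithm of this factor also oscillates by at most $C\e\theta$.

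Hence, with or without the conditioning, the density of $H$ lies between $e^{-\Lambda}g_m$ and $e^\Lambda g_m$, where $\Lambda=C\e\theta$. Any such law has second moment within $C(m^{3/2}\Lambda+\Lambda^2)$ of $\E G_m^2$. For $\Lambda\le1$ this holds because $G_m^2$ has standard deviation at most $Cm^{3/2}$. For $\Lambda\ge1$ it follows from \eqref{eq:tilt}.

The last assertion follows from Lemma~\ref{lem:crit}.
\end{IEEEproof}

\begin{lemma}\label{lem:large}
For $m>d/2$, the function $\frac{H^2}{m(m+1)}+A_m\rho^2$ is good with $A_m=C$. If $\e\le c\sqrt d$, one may take $A_m=1/2$.
\end{lemma}

\begin{IEEEproof}
Here $m\ge2$ and $\e\le2\sqrt m$. Given $T=\tau$, the weights of $R$ are proportional to $(r-\tau)_+^{m-1}e^{-r}$, which is continuous in $\tau$. For $\tau$ off the lattice and $\alpha\ge0$, differentiation gives
\[
\frac{d}{d\tau}\E[H^2+\alpha R^2\mid T=\tau]
=-2\E[H\mid\tau]+\Cov\Big(H^2+\alpha R^2,-\frac{m-1}{H}\,\Big|\,\tau\Big)
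\ge(1+\alpha)Q-2(m+\e),
\]
where $Q=\Cov(H^2,-(m-1)/H\mid\tau)$. We used that $R^2-H^2$ increases with $H$. With primes denoting independent copies, (L) gives
\[
Q=(m-1)\,\E\Big[\frac{(H-H')^2}{H}\,\Big|\,\tau\Big]\ge(m-1)\,\E\frac{(|G_m-G_m'|-2\e)_+^2}{G_m+\e}.
\]
The right side is positive, and it equals $2m$ at $\e=0$. If $m\to\infty$ and $\e/\sqrt m\to\kappa$, Fatou's lemma bounds its lower limit, after division by $m$, from below by $\E(\sqrt2|N|-2\kappa)_+^2$, where $N$ is standard normal.

Passing to subsequences with $m$ fixed or $m\to\infty$ gives two conclusions: $Q\ge cm$ always, and $Q\ge(2-o(1))m$ uniformly as $\e/\sqrt m\to0$. So the derivative is nonnegative with $\alpha=C$, and with $\alpha=1/8$ when $\e\le c\sqrt d$. This gives (b), and $\alpha d^2/(m(m+1))\le4\alpha$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
If $\e\le c\sqrt d$ with $c$ small, then $\sum_mA_m\le C(\e\sqrt d+\e^2)+d/4\le d$. So \eqref{eq:helmert} is a sum of good functions, which proves \eqref{eq:goal}.

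For $d=2$ we check (b) directly for $\ell=\|X\|_2^2=(H^2+R^2)/2$. Put $\psi(s)=\E_s\ell$, a continuous periodic function. Lack of memory gives
\[
\E_{s+p}[\ell\mid T\ge p]=\psi(s)+p\,\E_sR+p^2/2,
\]
and (M) gives $\E_{s+h}R\le\E_sR+h$ for $h\ge0$. So it suffices to show $\psi'(s)\le\E_sR$ for $0<s<\e$.

With $M_j=M_j(s/\e)$ as in Section~\ref{sec:low}, we have $\psi=\frac23\e^2M_3/M_1$, and the condition becomes $3M_1M_2\le2M_0M_3$. Substituting the moments of the geometric law turns it into
\[
z^3\le3bz+2b(1+b),\qquad z=b+(1-b)s/\e\in[0,1].
\]
By convexity it is enough to check $z=1$, that is, $5b+2b^2\ge1$. This holds for $\e\le5/3$.
\end{IEEEproof}

\subsection{Step 5}

For (ii) we need good constants when $m$ is proportional to $d$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_t$ be the $N(0,t)$ density.

\begin{lemma}\label{lem:gauss}
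There is a continuous $A:(0,1)\to(0,\infty)$ with $\int_0^1A<0.99$ and the following property. Let $0<\kappa\le\sqrt2$ and $w_k=w_0+k\kappa$, $k\in\Z$. Let $(Z,Y)$ have density proportional to $\phi_t(Z)\phi_{1-t}(Y)$ on the lines $W:=Z+Y\in\{w_k\}$. Then for every real $y$,
\begin{equation}\label{eq:gauss}
\Cov\big(Z/t+A(t)W,\ \one_{Y\ge y}\big)>0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\chi=\sqrt{(1-t)/t}$ and $q_0=e^{-\pi^2t}$. We prove the weak inequality for
\[
A_0(t)=\begin{cases}1.16\chi-0.93,&t\le1/5,\\ 10q_0,&1/5<t\le1/2,\\ 50q_0,&t>1/2.\end{cases}
\]
Since $\int_0^{1/5}\chi\,dt=\arcsin(5^{-1/2})+2/5<0.8637$, we have $\int_0^1A_0<0.816+0.134+0.037<0.99$. Also $\Cov(W,\one_{Y\ge y})>0$. So any continuous $A>A_0$ with integral below $0.99$ will do.

Let $\omega=2\pi/\kappa\ge\sqrt2\pi$ and $q=e^{-\omega^2t/2}\le q_0$. By Poisson summation,
\[
\Theta(y):=\kappa\sum_k\phi_t(w_k-y)=1+2\sum_{j\ge1}q^{j^2}\cos\big(j\omega(y-w_0)\big).
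\]
The mean $\bar w=\E W$ equals $\Theta'(0)/\Theta(0)$ computed at $t=1$, so $|\bar w|<0.0005$. The density of $Y$ is $f_Y\propto\phi_{1-t}\Theta$, and
\begin{equation}\label{eq:cond}
\E[Z/t+AW\mid Y]=(1+At)(\log\Theta)'(Y)+AY=(1+At)(\log f_Y)'(Y)+\frac{1+A}{1-t}\,Y .
\end{equation}

\emph{Case 1: $t>1/2$.} Here $q<0.0072$, so $|(\log\Theta)''|\le2.1\,\omega^2q\le42q_0$. Also $42tq_0<0.16$. Hence \eqref{eq:cond} is nondecreasing in $Y$ when $A=50q_0$, which suffices.

\emph{Case 2: $\kappa^2/10<t\le1/2$.} Here $q\le e^{-\pi^2/5}<0.139$, so $|\Theta-1|\le2.01q$. By \eqref{eq:cond}, the covariance equals
\[
\frac{1+A}{1-t}\int_y^\infty(x-\E Y)f_Y(x)\,dx-(1+At)f_Y(y).
\]
By reflection we may assume $y\ge\E Y=(1-t)\bar w$. We have $\int_y^\infty\phi_{1-t}\le1.26\,\phi_{1-t}(y)$ for $y\ge0$. So, for either sign of $\bar w$,
\[
\int_y^\infty(x-\E Y)\phi_{1-t}(x)\,dx\ge0.999(1-t)\phi_{1-t}(y).
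\]
It therefore suffices that
\begin{equation}\label{eq:case2}
0.999(1+A)(1-2.01q)\ge(1+At)(1+2.01q).
\end{equation}
For $t\in[1/5,1/2]$, $q=q_0$ and $A=10q_0$, this follows from
\[
10t+20.1(1+t)q_0+0.001/q_0\le5.97 .
\]
The left side is convex in $t$ and is below $5.4$ at both endpoints. Decreasing $q$ or $t$ preserves \eqref{eq:case2}. So for $t\le1/5$ we may use $A=10e^{-\pi^2/5}<1.39\le A_0(t)$.

\emph{Case 3: $t\le\kappa^2/10$.} Given $W=w_k$, the variable $Y$ is normal with mean $(1-t)w_k$ and variance $t(1-t)$. Put $z_k=((1-t)w_k-y)/\sqrt{t(1-t)}$ and
\[
J_k=\sum_{j>k}(w_j-\bar w)\phi(w_j)=\sum_{j\le k}(\bar w-w_j)\phi(w_j)\ge0 .
\]
Conditioning on $W$ and summing by parts shows that the covariance is a positive multiple of
\[
(1+A)\sum_kJ_k\big(\Phi(z_{k+1})-\Phi(z_k)\big)-\chi\sum_k\phi(w_k)\phi(z_k).
\]
Here $z_{k+1}-z_k=\chi\kappa\ge2\sqrt2$, $1+A_0\ge1.16\chi$ and $1.16\cdot0.865>1$. So it suffices to prove, for all $k$ and $z$, that
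\begin{equation}\label{eq:local}
J_k\int_z^{z+\sqrt2}\phi+J_{k-1}\int_{z-\sqrt2}^z\phi\ \ge\ 0.865\,\phi(w_k)\phi(z).
\end{equation}

By reflection assume $\mu:=\bar w-w_k\ge0$. Then $J_k=J_{k-1}+\mu\phi(w_k)$. Choose a multiple $h$ of $\kappa$ in $[1/\sqrt2,\sqrt2]$. Keeping one term of $J_{k-1}$ gives
\[
\frac{J_{k-1}}{\phi(w_k)}\ge0.999(\mu+h)e^{-\mu h-h^2/2}\ge0.999(\mu+\sqrt2)e^{-\sqrt2\mu-1}.
\]
The second inequality holds at both ends of the interval, and so holds throughout by log-concavity in $h$.

Set $x=\sqrt2\mu$ and $\tau=\sqrt2z$. The left side of \eqref{eq:local} is at least $0.999\,\phi(w_k)\phi(z)F$, where
\[
F=xI_1+(x+2)e^{-x-1}I_2,\qquad I_1=\int_0^1e^{-\tau v-v^2}dv,\qquad I_2=\int_{-1}^1e^{\tau v-v^2}dv .
\]
We show that $F\ge6.4/e^2>0.866$. Since $I_1$ decreases in $\tau$ and $I_2$ is even, we may assume $\tau\ge0$. Put $\sigma=\tau+1$. The function $(x+2)e^{-x}$ is convex on $x\ge0$, and its tangent at $\tau$ gives
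\[
F\ge xI_1+e^{-\sigma}(\sigma^2+1-\sigma x)_+I_2 .
\]
The right side is smallest at $x=0$ or at $x=\sigma+1/\sigma$. At the second point it is at least $(1+\sigma^{-2})(1-e^{-\sigma})\ge1$, because $I_1\ge(1-e^{-\sigma})/\sigma$ and $e^\sigma\ge1+\sigma^2$.

For $x=0$, the bound $\int_0^1e^{-v^2}dv>2/e$ gives $I_2\ge\frac2e(1+\frac{\sinh\tau}{\tau})$. Comparing Taylor coefficients gives
\[
\Big(1+\tau+\frac{\tau^2}2\Big)\Big(1+\frac{\sinh\tau}\tau\Big)\ge2.2\cosh\tau+\sinh\tau+\tau-0.2\ge1.6\,e^\tau .
\]
Hence $e^{-\sigma}(\sigma^2+1)I_2\ge6.4/e^2$, which proves \eqref{eq:local}.
\end{IEEEproof}

\subsection{Step 6}

We now prove (ii). By (i) we may assume $c\sqrt d\le\e\le\sqrt{(2-\delta)d}$. Fix a small $\eta>0$, to be chosen in terms of $\delta$, and let $d\to\infty$. Call $m$ \emph{small} if $m\le1/\eta$, and \emph{central} if $\eta d\le m\le(1-\eta)d$. Write $m'=(1-\eta)m$ and $\hat\rho=\max(\rho,1-\eta)$, and define
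\[
\ell_m=\frac{H_m^2}{m(m+1)}+
\begin{cases}
\dfrac{\e^2\big(\eta\rho^2-(1-\rho)_+^2\big)}{m(m+1)},&m\text{ small},\\[2ex]
A(m/d)\,\hat\rho^2+\dfrac{(m'^2-R^2)_+}{m(m+1)},&m\text{ central},\\[2ex]
A_m\rho^2,&\text{otherwise}.
\end{cases}
\]
Here $A$ comes from Lemma~\ref{lem:gauss}, and $A_m$ from Lemmas~\ref{lem:small} and~\ref{lem:large}. The small indices detect the corners used in Section~\ref{sec:low}, and they need a large radial term near the origin. The central indices help to supply it.

\begin{lemma}\label{lem:good}
For fixed $\eta$ and all large $d$, every $\ell_m$ is good.
\end{lemma}

\begin{IEEEproof}
Only small and central indices need proof. If (b) failed for arbitrarily large $d$, it would fail along a sequence on which the parameters named below converge. We rule out each possible limit.

\emph{Small $m$.} Condition (a) is automatic, and $D[-(1-\rho)_+^2]\ge0$ by (M). Let $m$ be fixed and $p/d\to\varrho\in[0,\infty]$. By Lemma~\ref{lem:small}, $D[\eta\e^2\rho^2]\ge c\eta\e^2\theta$.

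If $\varrho=1$, then $\theta\to0$, and Lemma~\ref{lem:small} gives $D[H^2]=o(\e^2\theta)$. If $\varrho>1$, then $D[H^2]\ge-\E H^2=-O(1)$ by \eqref{eq:riemann}. In both cases $D[\ell_m]>0$ eventually.

If $\varrho<1$, then $\theta\to1-\varrho$, and (L) gives $D[-(1-\rho)_+^2]\ge(1-\varrho)^2-o(1)$. So it suffices to show
\begin{equation}\label{eq:corner}
\E[H^2\mid T<p]\le\e^2\big((1-\varrho)^2+o(1)\big).
\end{equation}
For $\varrho=0$ this follows from (L). Otherwise put $\zeta=1/\varrho-1>0$.

Given $T<p$, the density of $H$ is proportional to $g_m(x)k(x)$, where $k(x)$ is the sum of $g_n$ over the points of $s-x+\e\Z$ below $p$. Let $y(x)\in(0,\e]$ be the distance from $p$ to the largest such point. The derivative $(\log g_n)'$ equals $\zeta+o(1)$ on $[p-\e,p]$ and is larger to the left. Hence, uniformly in $x$,
\[
k(x)=g_n(p)\exp\big(-\zeta y(x)+o(\e)\big).
\]
The function $y$ has slope one, except that it drops from $\e$ to $0$ on a coset $x_0+\e\Z$, with $x_0\in[0,\e)$. Integrating over $(x_0,x_0+1)$, or over $(0,1)$, gives
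\[
\int g_mk\ \ge\ g_n(p)\exp\big(-\min\{x_0,\ \zeta(\e-x_0)\}-o(\e)\big).
\]
The minimum is at most $\e\zeta/(1+\zeta)=(1-\varrho)\e$. So \eqref{eq:tilt} applies with $\Lambda=(1-\varrho+o(1))\e$, and it gives \eqref{eq:corner}.

\emph{Central $m$.} For fixed $T$, the function $\ell_m$ is nondecreasing on $H\ge m'$. On $H<m'$, the inequality $R\ge H$ gives
\[
\ell_m\le(1-\eta)^2+A(m/d)\max\big((T+m')/d,\ 1-\eta\big)^2 .
\]
For large $d$ this is below $\E[\ell_m\mid T]$, by Jensen's inequality and $\E[H\mid T]\ge m-\e$. So (a) holds.

By (L), the last term of $\ell_m$ has conditional mean at most $\Pr(G_m<m'+\e)$ given $T$. This is exponentially small in $d$, so the term is negligible in what follows. Let $m/d\to t$, $\e/\sqrt d\to\kappa\in(0,\sqrt2]$ and $(p-n)/\sqrt d\to y\in[-\infty,\infty]$. Assume also that the lattices $(s-d+\e\Z)/\sqrt d$ converge.

Suppose $y=\pm\infty$. By (L), $D[H^2]/m^2=O(d^{-1/2})$ and $\E\hat\rho^2=1+O(d^{-1/2})$. Given $\A$, the root mean square of $\hat\rho$ is at most $1-\min(\eta,|p-n|/d)+O(d^{-1/2})$ if $y=-\infty$. It is at least $1+|p-n|/d-O(d^{-1/2})$ if $y=+\infty$. So $\sqrt d\,D[\ell_m]\to\infty$.

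Suppose $y$ is finite. Apply the local limit theorem to $g_d$ and the central limit theorem to the independent Beta variable $T/R$. They show that $(H-m,T-n)/\sqrt d$ converges in law to the pair $(Z,Y)$ of Lemma~\ref{lem:gauss}. Its moments stay bounded by (L). So $\sqrt d\,\Cov(\ell_m,\one_{T\ge p})$ converges to twice the positive quantity in \eqref{eq:gauss}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
By \eqref{eq:helmert}, $\|X\|_2^2=\sum_m\ell_m+d\,\Psi(\rho)$, where
\[
\Psi(\rho)=(1-\alpha)\rho^2+\nu(1-\rho)_+^2-\beta\hat\rho^2-B(\rho),\qquad
B(\rho)=\frac1d\sum_{m\text{ central}}\frac{(m'^2-d^2\rho^2)_+}{m(m+1)} .
\]
Summing the coefficients in the definition of $\ell_m$ gives, for large $d$,
\[
0\le\alpha\le C\sqrt\eta,\qquad 0\le\nu\le\e^2/d\le2-\delta,\qquad 0\le\beta\le0.99 .
\]
The function $B$ is nonincreasing and vanishes for $\rho\ge1-\eta$. For $\rho\le1$ and large $d$, a Riemann sum gives
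\[
B(\rho)\ge\int_0^1(1-\rho^2/t^2)_+\,dt-5\eta=(1-\rho)^2-5\eta .
\]

Choose $\eta$ so small that $\alpha+7\eta\le\delta/2000$. For $\rho\ge0.999$,
\[
\Psi'(\rho)\ge2(1-\alpha-\beta)\rho-4(1-\rho)_+>0
\]
wherever the derivative exists. For $\rho\le0.999$,
\[
\Psi(\rho)-\Psi(1)\le-(1-\rho^2)+(1-\delta)(1-\rho)^2+\alpha+7\eta\le-\delta(1-\rho)+\frac{\delta}{2000}\le-\frac{\delta}{2000}.
\]
By (L), $\E\Psi(\rho)=\Psi(1)+o(1)$. So $\Psi-\E\Psi$ crosses upward for large $d$. Since $\E[u\mid R]$ is nondecreasing, $\Psi(\rho)$ is good.

Together with Lemma~\ref{lem:good}, this proves \eqref{eq:goal}. Lemmas~\ref{lem:sym} and~\ref{lem:class} then give $V^*=\Vst$.
\end{IEEEproof}

\end{document}
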